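\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\one}{\mathds{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Pmc}{P_{\mathrm{mc}}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}[prop]{Lemma}

\begin{document}

\title[A round hierarchy for compression with quantum side information]{An Unbounded Round Hierarchy for the Error Exponent of Data Compression with Quantum Side Information and Classical Feedback}
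\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the error exponent of classical data compression with quantum side information when the decoder may send classical feedback. For a classical source, one feedback message attains the sphere-packing exponent. We show that with quantum side information and no shared entanglement, no fixed number of rounds guarantees even a constant fraction of this exponent for all sources. For every $\varepsilon\in(0,1/2)$ and every large $N$ we construct a memoryless source, with $N$ letters and full-rank side information, that has the following properties at all rates between $\varepsilon\log N$ and $(1-\varepsilon)\log N$. Codes with at most $N^c$ rounds attain at most a fraction $\varepsilon$ of the sphere-packing exponent, however long the feedback messages are. Codes with $CN^2$ rounds attain a fraction $1-\varepsilon$ of it. Here $c,C>0$ depend only on $\varepsilon$. The effect requires mixed, noncommuting states, and a little entanglement removes it. At every rate between the conditional entropy and the conditional R\'enyi entropy of order zero, one feedback message attains the sphere-packing exponent if the side information states are pure, or if $O(\log n)$ ebits are shared at blocklength $n$.
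\end{abstract}

\maketitle

\section{Introduction}

In source coding with side information, an encoder (Alice) observes $n$ independent copies of a random variable $X$. She describes them with $nR$ bits to a decoder (Bob) who holds correlated data. Slepian and Wolf \cite{SW73} found the smallest rate $R$ at which the error probability can vanish when Bob's data are classical. Devetak and Winter \cite{DW03} treated the classical-quantum Slepian--Wolf (CQSW) problem, in which Bob holds a quantum system $B$ for each letter. The limit is then the conditional entropy $H(X|B)_\rho$.

Above this limit the error probability decays exponentially in $n$. Cheng, Hanson, Datta and Hsieh \cite{CHDH} bounded the exponent by a \emph{sphere-packing exponent} $\Esp(R)$, and Renes \cite{Ren22} showed that their bound is attained up to a critical rate. At higher rates one-way codes need not attain it, even for classical sources.

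The sphere-packing bound remains valid when Bob may talk back to Alice, and for classical sources it then becomes exact. Bob narrows the possibilities down to a short list, sends the list to Alice, and she points to the correct entry. Thus $\Esp$ is the reliability function of classical source coding with feedback, and a second feedback message never improves the exponent. It is natural to ask whether the quantum bound of \cite{CHDH} has the same meaning. The difficulty is that Bob must measure his side information in order to have something to say, and the measurement disturbs it.

In this paper we show that the classical picture fails by an unbounded factor. We construct sources for which the exponent is a negligible fraction of $\Esp$ unless the number of rounds is polynomial in the alphabet size, that is, exponential in the number of bits in one letter. For the same sources, polynomially many rounds bring the exponent close to $\Esp$. The number of rounds is held fixed as $n\to\infty$, and Bob's measurements and the lengths of his messages are unrestricted. We also identify situations in which one feedback message is still enough. Table~\ref{tab} collects the results.

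\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Side information & Entanglement & Rounds & Error exponent\\
\midrule
Commuting states & none & $2$ & $\Esp(R)$\\
Pure states & none & $2$ & $\Esp(R)$\\
Arbitrary states & $O(\log n)$ ebits & $2$ & $\Esp(R)$\\
\midrule
Source of Theorem~\ref{thm:main} & none & at most $N^c$ & at most $\varepsilon\Esp(R)$\\
Source of Theorem~\ref{thm:main} & none & at least $CN^2$ & at least $(1-\varepsilon)\Esp(R)$\\
\bottomrule
\end{tabular}
\medskip
\caption{CQSW coding with classical feedback. Rounds count Alice's messages. The first three rows hold for $H(X|B)_\rho<R<H_0^\uparrow(X|B)_\rho$, and the last two for $\varepsilon\le R/\log N\le 1-\varepsilon$.}
\label{tab}
\end{table}

\subsection{Prior Works}

That list decoding attains the sphere-packing exponent is classical; see \cite[Problem~5.20]{Gal68}. Interactive source coding in the worst case was studied by Orlitsky \cite{Orl90}.

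For classical-quantum channels, Oufkir, Tomamichel and Berta \cite{OTB24} showed that activated non-signaling assistance attains the sphere-packing exponent without a critical rate. We use their duality argument in Proposition~\ref{prop:mc}. Dalai, Girardi and Lami \cite{DGL26} showed that zero-error list codes for pure-state channels need not reach the rate at which the sphere-packing exponent diverges. Duan, Severini and Winter \cite{DSW16} initiated the study of zero-error communication with quantum feedback. Wilde \cite{Wil26} determined the exponent of the quantum erasure channel with classical feedback.

Additional rounds are known to help in other tasks, including distributed function computation \cite{MI11}, exact local transformations of a single state \cite{CH17}, and the implementation of bipartite gates \cite{WSM19}. To our knowledge, no dependence on the number of rounds beyond one feedback message was known for the exponent of CQSW coding.

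Our proofs borrow several tools. The converse uses the density-restoring step of communication lifting theorems \cite{GPW20}. The many-round code uses measurement outcomes that exclude a hypothesis, as in \cite{PBR12,DSW16}. The two-round codes use quantum fingerprints \cite{BCWW01}, the paving theorem \cite{MSS15}, and the construction of measurements from decompositions of a Gram matrix \cite{CJW04,DGL26}.

Section~\ref{sec:model} defines the codes and Section~\ref{sec:main} states the results. Section~\ref{sec:pre} contains preliminaries. The hierarchy is established in Section~\ref{sec:hier} and the two-round codes are built in Section~\ref{sec:two}. Section~\ref{sec:disc} lists what remains open.

\section{Slepian--Wolf Coding with Quantum Side Information and Feedback}\label{sec:model}

A \emph{source} is a classical-quantum state $\rho_{XB}=\sum_{x\in\cX}p(x)\proj{x}\otimes\rho^x$, with $\cX$ finite, $p(x)>0$, and $\cH_B$ finite-dimensional. Alice receives $\bx=(x_1,\dots,x_n)$ with probability $\prod_ip(x_i)$, and Bob receives $\rho^{\bx}=\bigotimes_i\rho^{x_i}$.

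An \emph{$r$-round $(n,R)$-code} repeats the following exchange $r$ times. Bob applies an instrument with finitely many outcomes to everything he holds, and sends the outcome to Alice. Alice replies with a binary word, which depends on $\bx$ and the transcript, from a prefix-free set. The instrument and the prefix-free set may depend on the transcript so far, and either message may be empty. After the last round Bob measures and outputs a guess for $\bx$. Alice's words must always have total length at most $nR$. Bob's messages are free. No entanglement is shared unless we say so.

The error probability is affine in the law of any shared or private randomness of Alice, so such randomness does not help. Let $P_{\mathrm e}^*(n,R,r)$ be the infimum of the average error probability over these codes, and put
\[
e_r(n,R):=-\frac1n\log P_{\mathrm e}^*(n,R,r),\qquad
\underline E_r(R):=\liminf_{n\to\infty}e_r(n,R),\qquad
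\overline E_r(R):=\limsup_{n\to\infty}e_r(n,R).
\]
These quantities are nondecreasing in $r$ and $R$. Logarithms are to base $2$.

\section{Main Results}\label{sec:main}

The sphere-packing exponent of \cite{CHDH} is
\[
\Esp(R):=\sup_{s\ge0}\ s\Big(R-H^\uparrow_{\frac1{1+s}}(X|B)_\rho\Big),
\]
where $H^\uparrow_\alpha$ is the conditional Petz--R\'enyi entropy recalled in Section~\ref{sec:pre}. For $H(X|B)_\rho<R<H_0^\uparrow(X|B)_\rho$ it is positive and finite, and it bounds the exponent of codes with any number of rounds and any amount of entanglement (Proposition~\ref{prop:mc}). Our main theorem concerns the number of rounds needed to come close to it.

\begin{theo}[Round Hierarchy]\label{thm:main}
For every $\varepsilon\in(0,1/2)$ there are constants $c,C>0$ such that, for every sufficiently large $N$, there is a source with the following properties. The variable $X$ is uniform on $N$ letters, the states $\rho^x$ have full rank, and $\dim\cH_B\le N^C$. For every rate $R\in[\varepsilon\log N,(1-\varepsilon)\log N]$ we have $0<\Esp(R)<\infty$ and
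\begin{align}
\overline E_r(R)&\le\varepsilon\,\Esp(R)&&\text{if } r\le N^c,\label{eq:few}\\
\underline E_r(R)&\ge(1-\varepsilon)\,\Esp(R)&&\text{if } r\ge CN^2.\label{eq:many}
\end{align}
\end{theo}

\noindent Theorem~\ref{thm:main} is proved in Section~\ref{sec:hier}.

The second theorem shows that the hierarchy needs mixed, noncommuting states and the absence of entanglement. Its case (a) is the classical result and is included for comparison.

\begin{theo}[When One Feedback Message Suffices]\label{thm:two}
Let $H(X|B)_\rho<R<H_0^\uparrow(X|B)_\rho$. Suppose that one of the following holds:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item the states $\rho^x$ commute;
\item the states $\rho^x$ are pure;
\item the codes may use $4\log n+O(1)$ shared ebits.
\end{enumerate}
Then $e_2(n,R)=\Esp(R)+O\big(\frac{\log n}{n}\big)$, and this is attained with a single feedback message.
\end{theo}

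\noindent Theorem~\ref{thm:two} is proved in Section~\ref{sec:two}. Combining (c) with \eqref{eq:few} gives the following.

\begin{coro}
For every $r$ and every $K>0$ there are a full-rank source and a rate $R$ at which two-round codes with $O(\log n)$ ebits have a finite, positive optimal exponent that is at least $K\,\overline E_r(R)$.
\end{coro}

\section{Preliminaries and Notation}\label{sec:pre}

We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the norm of a vector or the operator norm, and $\{Y\ge t\}$ denotes a spectral projector of a Hermitian operator $Y$.

\subsection{Entropic Quantities}
For $\alpha=1/(1+s)\in(0,1)$, the conditional R\'enyi entropy is defined by
\[
2^{(1-\alpha)H_\alpha^\uparrow(X|B)_\rho}=\max_{\sigma}\sum_x\Tr\big[(p(x)\rho^x)^\alpha\sigma^{1-\alpha}\big],
\]
where $\sigma$ ranges over states, and $H^\uparrow_0$ is the limit as $\alpha\to0$. It is nonnegative, and it has the closed form \cite[Section~4]{CHDH}
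\begin{equation}\label{eq:sibson}
2^{sH_\alpha^\uparrow(X|B)_\rho}=\Tr\Big(\sum_x\big(p(x)\rho^x\big)^{\alpha}\Big)^{1+s}.
\end{equation}
In particular it is additive on tensor powers. For $M>0$ define
\[
\Pmc(\rho,M):=\min\Big\{\sum_xp(x)\Tr[\rho^x(\one-\Omega_x)]\ :\ 0\le\Omega_x\le\one,\ \sum_x\Omega_x\le M\one\Big\}.
\]

\begin{prop}[Meta-Converse]\label{prop:mc}
Every $(n,R)$-code, with any number of rounds and any shared entanglement, has error probability at least $\Pmc(\rho^{\otimes n},2^{nR})$. Moreover,
\[
2^{-n\Esp(R)-O(\log n)}\le\Pmc(\rho^{\otimes n},2^{nR})\le2^{-n\Esp(R)},
\]
where the upper bound holds for all $R$ and the lower bound for $H(X|B)_\rho<R<H_0^\uparrow(X|B)_\rho$.
\end{prop}

\noindent This combines arguments from \cite{CHDH,OTB24}; see Appendix~\ref{app:mc}.

\subsection{Accumulated Effects}
We may assume that each outcome of each of Bob's instruments has a single Kraus operator, since Alice can ignore a refinement of the outcome. Along a transcript, let $K$ be the product of these operators. We call $E=K^\dagger K$ the \emph{accumulated effect}. If Alice's words in the transcript are the ones she sends on input $\bx$, the transcript has probability $\Tr[E\rho^\bx]$ given $\bx$.

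\begin{lemm}\label{lem:split}
If the accumulated effect is $E$ and $E=\sum_tE_t$ is a finite sum with $E_t\ge0$, then Bob has an instrument whose outcome $t$ makes the accumulated effect $E_t$.
\end{lemm}

\begin{proof}
Let $K^+$ be the pseudo-inverse of $K$ and put $K_t=E_t^{1/2}K^+$. Then $\sum_tK_t^\dagger K_t$ is the projector onto $\ran K$, so the instrument is completed by an outcome that never occurs. Since $E_t\le E$, we have $K_tK=E_t^{1/2}$.
\end{proof}

\section{Error Exponents with Few and with Many Rounds}\label{sec:hier}

\subsection{The Source}
Fix integers $q\ge2$ and $N>2q$, and numbers $0<\eta\le1$ and $0<\theta\le1/N$. Put $\Lambda:=\log(1/\theta)$. For each $q$-element set $A\subset[N]$, let $\cK_A=\{u\in\mathbb C^A:\sum_au_a=0\}$. This space contains the vectors $e_{A,a}=\delta_a-\frac1q\sum_{b\in A}\delta_b$ for $a\in A$. They sum to zero, and distinct ones have inner product $-1/q$. With a further unit vector $w$, define
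\[
\cK=\bigoplus_A\cK_A,\qquad\cH_B=\cK\oplus\mathbb Cw,\qquad d=\dim\cH_B=(q-1)\binom Nq+1.
\]
Let $\Pi$ and $\Pi_A$ be the projectors onto $\cK$ and $\cK_A$. For $x\in[N]$ put $\Pi_x=\sum_{A\ni x}\Pi_A$ and $f_x=\sum_{A\ni x}e_{A,x}$. Let $P_x$ be the projector onto
\[
\big\{u-\eta\langle f_x|u\rangle\,w\ :\ u\in\ran\Pi_x\big\}.
\]
The source has $X$ uniform on $[N]$ and
\[
\rho^x=(1-\theta)\frac{P_x}{\Tr P_x}+\theta\,\frac{\one}{d}.
\]
For $\eta=0$ this would be a classical source: except with probability $\theta$, Bob sees a list $A$ containing $x$. The parameter $\eta$ tilts each of these supports towards the common vector $w$.

We need three facts, all immediate from the definitions. First, the vectors $u_{A,a}:=e_{A,a}+(\eta/q)w$ have norm at most $1$ and satisfy
\begin{equation}\label{eq:share}
w=\frac1\eta\sum_{a\in A}u_{A,a},\qquad u_{A,a}\in\ran P_x\quad\text{for all }x\in A\setminus\{a\}.
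\end{equation}
Second, for $z\in\cK$,
\begin{equation}\label{eq:excl}
P_x(w+z)=0\iff\Pi_xz=\eta f_x,\qquad\text{and}\qquad\Pi_AP_x=0\quad\text{if }x\notin A.
\end{equation}
Third,
\begin{equation}\label{eq:noise}
\rho^x\ge\frac1d\big(P_x+\theta(\one-P_x)\big),\qquad\Tr[\rho^x(\one-P_x)]\le\theta.
\end{equation}

\begin{lemm}\label{lem:esp}
If $\eta$ is small enough in terms of $N$ and $q$, then for all $0<\tau<1$,
\[
\Big(\tau-\frac{\log(q+2)}{\log N}\Big)\Lambda-\log(Nd)\ \le\ \Esp(\tau\log N)\ \le\ \tau\Lambda.
\]
\end{lemm}

\begin{proof}
As $\eta\to0$ we have $\sum_xP_x\to q\Pi$, so we may assume $\sum_xP_x\le(q+1)\one$. Choose $s\ge0$ with $\theta=N^{-(1+s)}$, and let $\alpha=1/(1+s)$. Then $(\rho^x)^\alpha\le P_x+\one/N$, and \eqref{eq:sibson} is at most $d(q+2)^{1+s}$. Since $\Lambda=(1+s)\log N$, this gives the lower bound.

For the upper bound let $s\geq 0$ be arbitrary. Since $\rho^x\ge\theta\one/d$, the quantity \eqref{eq:sibson} is at least $\theta N^s$. It is also at least $1$. Hence $s(\tau\log N-H_\alpha^\uparrow)$ is bounded both by $\Lambda-s(1-\tau)\log N$ and by $s\tau\log N$. Average these two bounds with weights $\tau$ and $1-\tau$.
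\end{proof}

Roughly, then, the sphere-packing bound at rate $\tau\log N$ corresponds to withstanding $\tau n$ noisy letters. We show that a code with few rounds cannot withstand $3n/q$ of them, and that a code with many rounds withstands almost $\tau n$.

\subsection{Converse for Few Rounds}

\begin{prop}\label{prop:few}
Let $0<\gamma<1$, $R\le(1-\gamma)\log N$ and $\nu:=N^{\gamma/(2q^3)}$. If $\nu\ge\max\{r+1,21\}$, then
\[
\overline E_r(R)\le\frac3q\,\Lambda+\log(Nd)+2(r+1)\log\frac q\eta.
\]
\end{prop}

The proof follows a run of the code in which Bob holds $w^{\otimes n}$, a vector that says nothing about $\bx$. Whenever Alice's words come close to determining a group of letters, we use \eqref{eq:share} to replace $w$ on that group by vectors most of which are noiseless.

Put $\kappa=N^{\gamma/2}$, $h=n/(r+1)$ and $\Gamma=(q/\eta)^n$. For a product $v=\bigotimes_iv_i$ of unit vectors, call $i$ a \emph{defect} of $v$ for $\bx$ if $v_i\notin\ran P_{x_i}$. By \eqref{eq:noise},
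\begin{equation}\label{eq:defect}
\rho^\bx\ge d^{-n}\theta^{t}\proj v\qquad\text{if $v$ has at most $t$ defects for $\bx$.}
\end{equation}
A \emph{configuration} is a triple $(S,J,v)$ of the following kind. The set $S\subseteq[N]^n$ is nonempty, and its members agree outside $J\subseteq[n]$. The vector $v$ is a product of unit vectors with $v_i=w$ for $i\in J$. Finally, $S$ is spread on $J$:
\begin{equation}\label{eq:spread}
|\{\bx\in S:\bx_I=y\}|\le\kappa^{-|I|}|S|\qquad\text{for all }I\subseteq J,\ y\in[N]^I.
\end{equation}
Given a configuration, a linear map $K$ on $\cH_B^{\otimes n}$ and a set $I\subseteq J$, call $\bx\in S$ \emph{$I$-good} if there is a product $v'$ of unit vectors such that
\begin{enumerate}[label=(\roman*)]
\item $v'_i=v_i$ for $i\notin I$;
\item $v'$ has at most $(2|I|+h)/q$ defects for $\bx$ inside $I$;
\item $\|Kv'\|\ge\Gamma^{-1}\|Kv\|$.
\end{enumerate}
These conditions involve $\bx$ only through $\bx_I$.

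\begin{lemm}\label{lem:good}
Under the assumptions of Proposition~\ref{prop:few}, let $n$ be so large that $qe^{-h}\le1/2$. Then, for every configuration and every $K$, at least half of the members of $S$ are $I$-good for all $I\subseteq J$ simultaneously.
\end{lemm}

\begin{proof}
Fix $I$ and let $a=(|I|+h)/q^3$. Suppose that any two of $\bx^1,\dots,\bx^q\in S$ agree in at most $a$ positions of $I$. We claim that one of them is $I$-good.

Let $I_0\subseteq I$ be the set of positions at which the $q$ letters are not all distinct, so that $|I_0|\le q^2a=(|I|+h)/q$. At each $i\in I\setminus I_0$, expand $v_i=w$ by \eqref{eq:share} with $A=A_i:=\{x_i^1,\dots,x_i^q\}$. This writes $v$ as a linear combination of products of unit vectors, with coefficients of total absolute value at most $\Gamma$. By the triangle inequality, some term $v'$ satisfies (iii). This term selects, for each $i\in I\setminus I_0$, an index $j(i)$ such that $v_i'$ is proportional to $u_{A_i,x_i^{j(i)}}$. Some index $j$ is selected at most $|I|/q$ times. By \eqref{eq:share}, the defects of $v'$ for $\bx^j$ inside $I$ lie in $I_0\cup\{i:j(i)=j\}$. This gives (ii) and proves the claim.

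Now choose sequences in $S$ that are not $I$-good, one after another, each agreeing with all the earlier ones in at most $a$ positions of $I$. By the claim, the process stops after fewer than $q$ choices. Every sequence that is not $I$-good then agrees with one of the chosen ones in more than $a$ positions of $I$. By \eqref{eq:spread} and a union bound over the set of agreeing positions, such sequences form a fraction at most
\[
q\,2^{|I|}\kappa^{-a}=q\,(2/\nu)^{|I|}\nu^{-h}
\]
of $S$. Summing over $I\subseteq J$ gives at most $q\,e^{2n/\nu}\nu^{-h}$. This is at most $qe^{-h}$, because $n/\nu\le h$ and $\ln\nu\ge3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
Fix an $r$-round $(n,R)$-code with $n$ large. To each sequence of outcomes of Bob's first $k$ instruments we attach $k$ replies of Alice and a configuration $(S,J,v)$. We maintain the following three properties.
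\begin{enumerate}
\item Every $\bx\in S$ produces these replies, and $|S|\ge N^n2^{-\ell-k}\kappa^{-(n-|J|)}$, where $\ell$ is their total length.
\item For $\bx\in S$, the vector $v$ has at most $\big(2(n-|J|)+kh\big)/q$ defects outside $J$.
\item $\sum\|Kv\|^2\ge\Gamma^{-2k}$. The sum runs over all sequences of $k$ outcomes, and $K$ is the product of Bob's Kraus operators along the corresponding transcript.
\end{enumerate}
For $k=0$ take $([N]^n,[n],w^{\otimes n})$.

Consider the next round after a given transcript. Bob's instrument replaces $K$ by operators $K'$, one for each outcome, with $\sum\|K'v\|^2=\|Kv\|^2$. Fix an outcome and apply Lemma~\ref{lem:good} to $K'$. Keep only the members of $S$ that are $I$-good for all $I$. By Kraft's inequality there is a word, of some length $\ell'$, that Alice sends on at least a fraction $2^{-\ell'}$ of them. Take this word as her reply, and let $S'$ be the set of kept sequences producing it. Then $|S'|\ge2^{-\ell'-1}|S|$.

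Choose a largest set $I\subseteq J$, possibly empty, for which some $y\in[N]^I$ makes
\[
S'':=\{\bx\in S':\bx_I=y\}
\]
of size at least $\kappa^{-|I|}|S'|$. By maximality, $S''$ satisfies \eqref{eq:spread} on $J\setminus I$. Its members are $I$-good and agree on $I$, so one vector $v'$ satisfies (i)--(iii) for all of them. The configurations $(S'',J\setminus I,v')$ have properties (1)--(3) with $k+1$ in place of $k$.

After $r$ rounds, $|S|\ge N^n2^{-nR-r}\kappa^{-n}\ge2^{-r}\kappa^n\ge4$. Treat Bob's final measurement as one more instrument. For each of its outcomes, Lemma~\ref{lem:good} provides at least two $J$-good members of $S$. Pick one, $\bx$, that differs from Bob's guess, together with its vector $v'$. This vector has at most $(2n+(r+1)h)/q=3n/q$ defects for $\bx$.

Different sequences of outcomes give disjoint error events. By \eqref{eq:defect} and property (3), the error probability is therefore at least
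\[
\sum N^{-n}\Tr[K'\rho^\bx K'^\dagger]\ \ge\ (Nd)^{-n}\theta^{3n/q}\sum\|K'v'\|^2\ \ge\ (Nd)^{-n}\theta^{3n/q}\,\Gamma^{-2(r+1)}.\qedhere
\]
\end{proof}

\subsection{Achievability with Many Rounds}

\begin{prop}\label{prop:many}
Let $D\ge1$ be an integer, and let $\eta$ be small enough in terms of $N$, $q$ and $D$. Then for all $0<\theta\le 1/N$, all $0<\tau<1$ and all $r\ge3D^3N^2$,
\[
\underline E_r(\tau\log N)\ge\Big(\tau-\frac3D-\frac{\log q+4}{\log N}\Big)\Lambda-1.
\]
\end{prop}

The code is designed so that Alice almost never spends $\log N$ bits on a letter unless Bob's outcomes prove that the letter was noisy. Its basic tool turns a vector near $w$ into one that excludes some candidate value of the letter.

\begin{lemm}\label{lem:aim}
There is $C_0=C_0(N,q)\ge1$ with the following property. Let $Y\subseteq[N]$ with $|Y|>2q$, let $\zeta\ge\eta$, and let $z\in\cK$ with $\|z\|\le\zeta$. Then there are $\lambda\in[0,C_0\zeta^2]$ and a finitely supported random pair $(b,z')\in Y\times\cK$ such that $P_b(w+z')=0$ and $\|z'\|\le C_0\zeta$ always, and
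\[
\EE\,\proj{w+z'}=\proj{w+z}+\lambda\Pi.
\]
\end{lemm}

\begin{proof}
Implied constants depend only on $N$ and $q$. Let $b$ be uniform on $Y$ and put $\bar\Pi_b=\Pi-\Pi_b$. On operators on $\cK$, the map $\mathcal M(Z)=\EE\,\bar\Pi_bZ\bar\Pi_b$ multiplies the block $(A,A')$ by $\Pr[b\notin A\cup A']\in[1/N,1]$. So $\mathcal M$ is invertible, and so is the operator $M=\EE\,\bar\Pi_b$ on $\cK$. Moreover $\mathcal M^{-1}(\Pi)=M^{-1}\ge\Pi$. Put
\[
y_b=\eta f_b+\bar\Pi_bM^{-1}\big(z-\eta\,\EE f_b\big).
\]
Then $\Pi_by_b=\eta f_b$, $\EE y_b=z$ and $\|y_b\|=O(\zeta)$.

Let $\Sigma=\EE\proj{y_b-z}$ and $\lambda=\|\mathcal M^{-1}(\Sigma)\|=O(\zeta^2)$. The operator $Z=\mathcal M^{-1}(\lambda\Pi-\Sigma)$ is positive semidefinite. Write its spectral decomposition as $\sum_j\proj{\xi_j}$, and let $\xi=\sum_j\pm\xi_j$ with uniform signs that are independent of each other and of $b$. Set $z'=y_b+\bar\Pi_b\xi$. This vector has norm $O(\zeta)$, mean $z$, and covariance $\Sigma+\mathcal M(Z)=\lambda\Pi$. Finally $\Pi_bz'=\eta f_b$, so $P_b(w+z')=0$ by \eqref{eq:excl}.
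\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Let $m=ND^2$ and $g=D(m+D)$. We first describe a procedure for a block of $g$ letters.

\smallskip\noindent\emph{State of the procedure.}
There is a set $U$ of \emph{open} letters. Each $i\in U$ has a candidate set $Y_i\ni x_i$ with $|Y_i|>2q$, and an operator $\Phi_i=\proj{w+z_i}$ with $z_i\in\cK$. The accumulated effect is a product operator on the closed letters, tensored with
\begin{equation}\label{eq:form}
\sum_{T\in\cF}\Delta(T)\ \bigotimes_{i\in T}\Phi_i\ \otimes\bigotimes_{i\in U\setminus T}\Pi .
\end{equation}
Here $\cF$ is a family of subsets of $U$, and $\Delta$ is positive on $\cF$ and zero elsewhere. Initially $U=[g]$, $Y_i=[N]$, $z_i=0$, and $\Delta=1$ on all subsets of $U$, so that \eqref{eq:form} is the identity.

\smallskip\noindent\emph{Moves.}
There are three moves. The measurements in them exist by Lemma~\ref{lem:split}.
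\begin{itemize}
\item \emph{Split.} Given subfamilies whose union is $\cF$, divide each $\Delta(T)$ equally among the subfamilies containing $T$. Bob's outcome replaces $\cF$ by one of the subfamilies.

\item \emph{Aim at $i\in U$.} This is allowed if $T\in\cF$ implies $T\setminus\{i\}\in\cF$. Apply Lemma~\ref{lem:aim} to $Y_i$ and $z_i$, and substitute $\Phi_i=\EE\,\Phi_i'-\lambda\Pi$ into \eqref{eq:form}, where $\Phi'_i=\proj{w+z'}$. The result is an average of operators of the form \eqref{eq:form}, with weights
\[
\Delta'(T)=\begin{cases}\Delta(T),&i\in T,\\ \Delta(T)-\lambda\,\Delta(T\cup\{i\}),&i\notin T.\end{cases}
\]
We check below that $\Delta/2\le\Delta'\le\Delta$. Bob's outcome therefore leaves $\cF$ unchanged. It gives a new $\Phi_i$ and a \emph{target} $b_i\in Y_i$ with $\Phi_iP_{b_i}=0$.

\item \emph{Query $i$.} Bob asks Alice whether $x_i=b_i$. If not, $b_i$ is deleted from $Y_i$. If the answer is yes, or if $|Y_i|$ has dropped to $2q$, the letter is \emph{closed}: Bob splits $\cF$ according to whether $i\in T$ (the letter is \emph{present}) or $i\notin T$ (it is \emph{absent}). Its factor $\Phi_i$ or $\Pi$ then comes out of the sum, and $i$ is removed from $U$ and from all sets $T$.
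\end{itemize}
Every query will use a fresh target, so each letter is queried at most $N$ times.

\smallskip\noindent\emph{Strategy.}
Write $\cF_l=\{T\subseteq U:|T|\le l\}$, for the current $U$, and $[G,W]=\{T:G\subseteq T\subseteq W\}$. The procedure runs in cycles. A cycle begins with $\cF=\cF_k$ for some $0\le k\le|U|$, and at first $k=g$. If $k\le m+D$, the procedure stops. Otherwise it takes three steps.
\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=*]
\item Aim at every open letter. Put $l=k-D$ and split $\cF_k$ into the families
\begin{equation}\label{eq:family}
[G,W]\cup\cF_l,
\end{equation}
where $G\subseteq W\subseteq U$, $|G|=m$ and $|W|=k$. These cover $\cF_k$, because a set in $\cF_k\setminus\cF_l$ has between $m$ and $k$ elements.

\item Query the letters of $G$ in turn, once each. If a letter closes as present, remove it from $G$ and $W$ and decrease $l$ by one. The family then still has the form \eqref{eq:family}. If a letter closes as absent, the family becomes $\cF_l$ and the cycle ends at once.

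\item While $|W|>l$ and $W\ne G$, do the following. Pick $i\in W\setminus G$, and alternately aim at it and query it until it closes. Aiming is allowed because $i\notin G$. Remove $i$ from $W$, and decrease $l$ by one if $i$ is present. Again the form \eqref{eq:family} is preserved. If the loop ends with $|W|=l$, the family is $\cF_l$ and the cycle ends. Otherwise $W=G$ and $l<m$, and the procedure stops.
\end{enumerate}

Each completed cycle lowers $k$ by at least $D$. So there are at most $g/D$ completed cycles, and at most $g/D$ letters close as absent in Step 2. In Step 3 the difference $|W|-l$ starts at $D$, never becomes negative, and drops by one exactly when a letter closes as absent. So this happens at most $D$ times per cycle. A cycle that reaches Step 3 has made $m$ queries in Step 2, and there are at most $Ng$ queries in total. Hence at most $Ng/m=g/D^2$ cycles reach Step 3. Altogether,
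\begin{equation}\label{eq:absent}
\text{at most $2g/D$ letters close as absent.}
\end{equation}
When the procedure stops, every $T\in\cF$ has $|T|\le m+D=g/D$. These statements hold for all outcomes and all answers.

\smallskip\noindent\emph{Positivity.}
Let $\chi$ be the ratio of the largest to the smallest value of $\Delta$ on $\cF$. Each split above has at most $3^g$ parts, so it multiplies $\chi$ by at most $3^g$. If $\lambda\chi\le1/2$, an allowed aiming move satisfies $\Delta/2\le\Delta'\le\Delta$ and at most doubles $\chi$. The number of moves is bounded by some $j_0=j_0(N,D)$. By induction, $\chi\le3^{gj_0}$, $\|z_i\|\le C_0^{j_0}\eta$ and $\lambda\le C_0^{2j_0+1}\eta^2$ throughout, provided that $C_0^{2j_0+1}3^{gj_0}\eta^2\le1/2$. This is our condition on $\eta$.

\smallskip\noindent\emph{The last message.}
After stopping, Bob splits $\cF$ into single sets and obtains one set $T$. For each $i\in U\setminus T$ he uses $\Pi=\sum_A\Pi_A$ to obtain a list $A_i$. The accumulated effect is now a tensor product over the letters. Bob reports everything, and Alice replies as follows.
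\begin{itemize}
\item For a letter closed without a yes answer, she sends the index of $x_i$ in $Y_i$.
\item For $i\in T$, she sends $x_i$ in full.
\item For $i\in U\setminus T$, she says whether $x_i\in A_i$. She then sends its index in $A_i$ if so, and $x_i$ in full if not.
\end{itemize}
Bob now knows the whole block with certainty.

Call a letter \emph{expensive} if it received a yes answer or was sent in full. Call it \emph{certified} if its factor in the accumulated effect annihilates $P_{x_i}$. A letter with a yes answer that closes as present is certified, since $\Phi_iP_{b_i}=0$. A letter with $x_i\notin A_i$ is certified by \eqref{eq:excl}. By \eqref{eq:absent} and $|T|\le g/D$, at most $3g/D$ expensive letters are not certified.

\smallskip\noindent\emph{Length of the code.}
Run the procedure on $\lfloor n/g\rfloor$ blocks in parallel, and send the remaining $O(1)$ letters in full. In round $j\le Ng$, each block that has a $j$th query makes it. Suppose that there are $n_j$ such queries, with $t_j$ yes answers. Alice sends $t_j$ and the index of the set of yes answers, using $\log\binom{n_j}{t_j}+O(\log n)$ bits. With $t=\sum_jt_j$ and $\sum_jn_j\le Nn$, we have
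\[
\prod_j\binom{n_j}{t_j}\le\binom{Nn}{t}\le N^t\,\frac{n^t}{t!}\le N^te^n.
\]
One more round carries the last messages, so there are $Ng+1\le3D^3N^2$ rounds. In the last round a letter sent in full costs at most $\log N+2$ bits, and any other letter at most $\log q+2$ bits. For large $n$, the total length is thus at most
\[
\Big(\#\{\text{certified letters}\}+\frac{3n}D\Big)\log N+n(\log q+4),
\]
with room for $O(1)$ extra bits. Alice uses one extra bit per round to abandon the protocol before she would exceed $n\tau\log N$ bits. An error can then occur only if the unabridged protocol certifies at least $n\tau'$ letters, where $\tau'=\tau-3/D-(\log q+4)/\log N$. We may assume $\tau'>0$.

\smallskip\noindent\emph{Error probability.}
Fix $\bx$. The final accumulated effects of the unabridged protocol on input $\bx$ sum to $\one$. Those with at least $n\tau'$ certified letters are supported in the range of the projector
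\[
Q=\Big\{\sum_{i}(\one-P_{x_i})^{(i)}\ge n\tau'\Big\},
\]
where the superscript indicates the tensor factor. Their sum is therefore at most $Q$. By \eqref{eq:noise}, $\Tr[\rho^\bx Q]\le2^n\theta^{n\tau'}$, which proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Take $q=D=\lceil12/\varepsilon^2\rceil$, $c=\varepsilon/(4q^3)$ and $C=3q^3$. Let $N>2q$ be so large that $(\log q+4)/\log N\le\varepsilon^2/4$ and $N^{2c}\ge21$. Then $d\le N^C$, and Proposition~\ref{prop:few} applies with $\gamma=\varepsilon$ to every $r\le N^c$.

Choose $\eta$ small enough for Lemma~\ref{lem:esp} and Proposition~\ref{prop:many}. These conditions do not involve $\theta$. Finally choose $\theta\le1/N$ so small that
\[
\log(Nd)+2(N^c+1)\log(q/\eta)\le\varepsilon^2\Lambda/4.
\]
Let $R=\tau\log N$ with $\varepsilon\le\tau\le1-\varepsilon$. Lemma~\ref{lem:esp} gives $\varepsilon\Lambda/2\le\Esp(R)\le\tau\Lambda$. For $r\le N^c$, Proposition~\ref{prop:few} gives
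\[
\overline E_r(R)\le\varepsilon^2\Lambda/2\le\varepsilon\,\Esp(R).
\]
For $r\ge CN^2$, Proposition~\ref{prop:many} gives $\underline E_r(R)\ge(\tau-\varepsilon^2)\Lambda\ge(1-\varepsilon)\tau\Lambda\ge(1-\varepsilon)\Esp(R)$. \qed

\section{Achievability with One Feedback Message}\label{sec:two}

We use the matrix Chernoff bounds \cite[Theorem~1.1]{Tro12} in the following form. Let $Y$ be a sum of independent random operators in dimension $d$, each lying between $0$ and $b\one$. Then
\begin{align}
\Pr[\|Y\|\ge ub]&\le d\,2^{-u}&&\text{if }\|\EE Y\|\le b\text{ and }u\ge6,\label{eq:ch1}\\
\Pr[\|Y-\mu\one\|>\delta\mu]&\le2d\,e^{-\delta^2\mu/(3b)}&&\text{if }\EE Y=\mu\one\text{ and }0<\delta\le1.\label{eq:ch2}
\end{align}
We also use the paving theorem \cite[Theorem~6.1]{MSS15}. If $F$ is a Hermitian matrix with zero diagonal and $0<\delta<1$, its index set can be partitioned into $O(\delta^{-4})$ parts whose principal submatrices have norm at most $\delta\|F\|$.

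For projectors $(Q_x)_{x\in S}$, let $V$ be the map $(u_x)_x\mapsto\sum_xu_x$ on $\bigoplus_{x\in S}\ran Q_x$. The \emph{Gram operator} of the family is $G=V^\dagger V$. Its diagonal blocks are identities, and $\|G\|=\|\sum_xQ_x\|$.

\begin{lemm}\label{lem:bit}
Let $L\ge\lceil\log|S|\rceil+2$ and $\|G-\one\|\le1/(2L)$. Let $s_1,\dots,s_m:S\to\{\pm1\}$ satisfy $|\frac1m\sum_ts_t(x)s_t(y)|\le1/2$ for $x\ne y$. Suppose that Bob's state is supported in $\ran Q_x$ for an unknown $x\in S$. Then he has an instrument with outcome $t\in[m]$ after which the single bit $s_t(x)$ lets him determine $x$ with certainty.
\end{lemm}

\begin{proof}
Let $Z_t$ act as $s_t(x)$ on the summand $x$, and put $\mathcal T(F)=\frac1m\sum_tZ_tFZ_t$. This map does not increase the norm, and it shrinks each off-diagonal block by a factor of at least $2$. Hence $\|\mathcal T^k(G-\one)\|\le\min\{1,|S|2^{-k}\}/(2L)$. The series $F=\sum_{k\ge0}\mathcal T^k(G-\one)$ therefore converges, with $\|F\|\le1/2$ and $F-\mathcal T(F)=G-\one$. Define
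\[
G_t=\frac1m\big(\one+F-Z_tFZ_t\big).
\]
Then $G_t\ge0$ and $\sum_tG_t=G$. The block $(x,y)$ of $G_t$ vanishes whenever $x\ne y$ and $s_t(x)=s_t(y)$.

The operators $K_t=G_t^{1/2}G^{-1}V^\dagger$ form an instrument on $\ran V$, and $(K_tV)^\dagger K_tV=G_t$. So after outcome $t$, the spaces $K_t\ran Q_x$ with a given value of $s_t(x)$ are mutually orthogonal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The upper bound on $e_2(n,R)$ follows from Proposition~\ref{prop:mc}. For the lower bound, let $d=\dim\cH_B$ and $L=\lceil n\log(|\cX|d)\rceil+6$. Let $M\ge1$ satisfy $2M\le|\cX|^n$. Take operators $\Omega_\bx$ attaining $\Pmc(\rho^{\otimes n},M)$, and put $Q_\bx=\{\Omega_\bx\ge1/2\}$. Then
\[
\sum_\bx Q_\bx\le2M\one,\qquad\one-Q_\bx\le2(\one-\Omega_\bx).
\]
Suppose that a code decodes $\bx$ with certainty whenever Bob's state is supported in $\ran Q_\bx$. The effect of correct decoding is then at least $Q_\bx$, so the error probability is at most $2\Pmc(\rho^{\otimes n},M)$. We construct such a code with $\log M+O(\log n)$ bits.

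Assign the sequences independently and uniformly to $\lceil2M\rceil$ bins. By \eqref{eq:ch1} and a union bound, some assignment has $\sum_{\bx\in S}Q_\bx\le L\one$ for every bin $S$. Alice first sends her bin. Let $m$ be the power of two in $[12L^4,24L^4)$, and choose independent uniform signs $s_t(\bx)$ for $t\in[m]$. By Hoeffding's inequality, they satisfy the condition of Lemma~\ref{lem:bit} except with probability $|\cX|^{2n}e^{-m/8}<1/2$.

(a) We may take all $\Omega_\bx$ diagonal in a common eigenbasis of the states. Bob measures in this basis and sends the at most $L$ members of the bin whose projectors contain the outcome. Alice indicates the correct one.

(b) Write $\rho^\bx=\proj{\psi_\bx}$, and replace $Q_\bx$ by the projector onto the span of $Q_\bx\psi_\bx$. This does not increase $Q_\bx$ and does not change $\Tr[\rho^\bx Q_\bx]$. The Gram operator of a bin is now a scalar matrix with unit diagonal and $\|G-\one\|\le L$. Apply the paving theorem to $G-\one$ with $\delta=1/(2L^2)$. Alice adds the name of her part to her first message, at a cost of $O(\log L)$ bits. Lemma~\ref{lem:bit} applies to that part: Bob sends $t$, and Alice returns $s_t(\bx)$.

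(c) With her first message, Alice teleports the fingerprint $a_\bx=m^{-1/2}\sum_ts_t(\bx)|t\rangle$. This uses $\log m\le4\log n+O(1)$ ebits and $2\log m$ bits. If $G$ is the Gram operator of a bin, then the Gram operator of the projectors $Q_\bx\otimes\proj{a_\bx}$ in that bin is
\[
G'=\frac1m\sum_tZ_tGZ_t.
\]
The operators $Z_tGZ_t$ are independent, lie between $0$ and $L\one$, and have mean $\one$. By \eqref{eq:ch2}, we have $\|G'-\one\|\le1/(2L)$ for all bins, except with probability $2(|\cX|d)^ne^{-L}<1/2$. Fix signs with both required properties and apply Lemma~\ref{lem:bit}.

In each case we may take $\log M=nR-O(\log n)$. Proposition~\ref{prop:mc} then gives
\[
e_2(n,R)\ge\Esp\Big(R-O\Big(\frac{\log n}{n}\Big)\Big)-\frac1n.
\]
The function $\Esp$ is convex and finite near $R$, hence Lipschitz there, and the theorem follows.
\end{proof}

\section{Discussion}\label{sec:disc}

For classical and for pure side information, the reliability function of Slepian--Wolf coding with feedback is the sphere-packing exponent throughout $H(X|B)_\rho<R<H_0^\uparrow(X|B)_\rho$, and one feedback message attains it. For mixed quantum side information, the exponent can depend on the number of rounds by an arbitrarily large factor. In the examples of Theorem~\ref{thm:main}, the loss is repaired either by polynomially many rounds or by entanglement of vanishing rate.

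Several questions are not settled here. Our source depends on the number of rounds to be defeated, and we do not know whether a single source can have $\overline E_r(R)<\Esp(R)$ for every $r$. The many-round code uses the smallness of $\eta$, so it does not show that $\sup_r\underline E_r(R)=\Esp(R)$ for general sources. The correct power of $N$, between $N^c$ and $N^2$, is unknown. The exponent of one-way codes above the critical rate also remains open.

\appendix
\section{Proof of Proposition~\ref{prop:mc}}\label{app:mc}

Given a code, let $\Omega_\bx$ be the effect on $\cH_B^{\otimes n}$ of the event that Bob outputs $\bx$ when Alice's input is $\bx$. Consider a modified Bob who ignores Alice and reads her words from his own uniformly random string of $\lfloor nR\rfloor$ bits, giving an arbitrary output if the string cannot be parsed. His output is described by a POVM $(\Omega'_\bx)_\bx$ that does not depend on Alice's input. For any transcript of the original code, the random string begins with Alice's words with probability at least $2^{-nR}$. Hence $\Omega'_\bx\ge2^{-nR}\Omega_\bx$ and $\sum_\bx\Omega_\bx\le2^{nR}\one$. This proves the first assertion.

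For any feasible family $(\Omega_\bx)_\bx$ and any state $\sigma$, the test $\sum_\bx\proj\bx\otimes\Omega_\bx$ accepts $|\cX|^{-n}\one\otimes\sigma^{\otimes n}$ with probability at most $2^{nR}/|\cX|^n$. For $H(X|B)_\rho<R<H_0^\uparrow(X|B)_\rho$, the proof of \cite[Theorem~2]{CHDH} provides a state $\sigma$ for which every such test rejects $\rho_{XB}^{\otimes n}$ with probability at least $2^{-n\Esp(R)-O(\log n)}$. This is the lower bound.

For the upper bound we follow \cite[Section~4.2]{OTB24}. Let $s>0$, $\alpha=1/(1+s)$ and $a=2^{(1-\alpha)H_\alpha^\uparrow(X|B)_\rho}$. The constraint $\sum_x\Omega_x\le M\one$ is strictly feasible, so Lagrange duality gives
\[
\Pmc(\rho,M)=\sup_{Y\ge0}\Big\{\sum_x\min_{0\le\Omega\le\one}\Tr\big[p(x)\rho^x(\one-\Omega)+Y\Omega\big]-M\Tr Y\Big\}.
\]
By the inequality of Audenaert et al.\ \cite{Aud07}, each minimum is at most $\Tr[(p(x)\rho^x)^\alpha Y^{1-\alpha}]$. With $y=\Tr Y$ we obtain
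\[
\Pmc(\rho,M)\le\sup_{y\ge0}\big\{ay^{1-\alpha}-My\big\}\le a^{1/\alpha}M^{-s},
\]
since the expression in braces is positive only for $y<(a/M)^{1/\alpha}$. Apply this to $\rho^{\otimes n}$ with $M=2^{nR}$, use additivity, and optimize over $s$. \qed

\end{document}
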